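# A Minimal Flow Unit Theorem for Wall-Bounded Shear Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that sustained non-laminar motion in a parallel shear flow needs a minimum streamwise length. The results concern the full three dimensional (3D) Navier–Stokes equations, perturbations of any size, and every Reynolds number. A flow driven by walls with relative speed $\Delta U$ is globally exponentially stable if its streamwise period is below $8\pi\nu/\Delta U$, whatever the cross-section. A pressure-driven duct flow is globally exponentially stable if the wall area of one period is below $32\pi^2$ wall units. In this regime we also prove input-to-state stability (ISS) and, for somewhat shorter periods, compute the nonlinear induced norm exactly. Travelling waves between parallel plates are shown to have a minimum size in their own wall units. As an example, we determine the exact 3D global stability limit of rotating Couette flow in short boxes at every rotation number.

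## I. INTRODUCTION

A laminar flow is globally stable if it recovers from perturbations of every size. For 3D shear flows, this is usually proved by the energy method, which applies only at small Reynolds number $Re$. For plane Couette flow it stops at $Re\approx20.66$ [3], although the flow is linearly stable for all $Re$ [4]. Polynomial Lyapunov functionals improve on the energy method by moderate factors for two dimensional perturbations [6]–[8]. At large $Re$, transition threshold theorems treat small perturbations [9], [10]; the latter work includes a stability theorem for pipe flow on a short-period subspace. In the other direction, Couette and pipe flow have non-laminar steady or travelling solutions of any prescribed period once $Re$ is large enough [5].

Streamwise constant perturbations behave differently: they decay at every $Re$ [11], [12]. Ahmadi, Valmorbida and Papachristodoulou [1] used weighted energies to obtain convex tests for stability, induced norms and ISS in this class, and applied them to rotating Couette flow; see also [2]. Once streamwise dependence is allowed, the nonlinearity no longer conserves a weighted energy. These certificates therefore say nothing about a 3D box, however short.

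Simulations suggest that their conclusions do persist in short boxes. Jiménez and Moin [13] found that channel turbulence dies in boxes smaller than a *minimal flow unit*, roughly 300 by 100 wall units. Couette flow has a similar unit [14]. The closest rigorous tool is thin-domain theory [15]. Its basic estimate requires the time average of the cross-sectional Dirichlet integral to be small compared with $\nu^2/L^2$, where $L$ is the streamwise period. For Couette flow of span $L_z$, combining this with the dissipation bound of [16] leads to the condition $L\lesssim Re^{-3/2}L_z^{-1/2}$. For a pressure-driven duct it leads to $L\lesssim Re^{-1}$, with a Grönwall factor that depends on the size of the perturbation.

In this paper, we compare the velocity with a copy of the laminar profile that is stirred, as a passive scalar, by the streamwise vortices of the solution itself. The range of this scalar is bounded independently of the stirring. The following results are, to our knowledge, new.

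1. Plane Couette flow is globally stable and ISS in 3D if $L\,Re<4\pi$, for every span. Pipe flow is so if $L\,Re<8\pi$. Both are cases of one criterion for arbitrary cross-sections, with estimates that are linear in the data (Theorem 1).
2. The induced norm of the nonlinear 3D system from forcing to velocity gradient has a closed form in short boxes (Theorem 2).
3. In boxes of any length, a solution that does not relaminarize has a minimum mean wavelength (Corollary 2). Travelling waves between plates have a minimum size in wall units, independent of $Re$ (Theorem 3).
4. For rotating Couette flow with $L\,Re<4\pi/3$, the linear and 3D global stability limits coincide at every rotation number (Theorem 4).

Section II describes the model. Section III constructs the storage functional, and Section IV derives the main results. Section V treats rotating Couette flow, and Section VI concludes. The bound on the stirred profile is proved in the Appendix.

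**Notation:** The streamwise coordinate is $x_1\in\mathbb R/L\mathbb Z$, and $(x_2,x_3)$ lies in the cross-section $\Sigma$. We write $\bar f$ for the $x_1$-average of $f$ and $\tilde f=f-\bar f$. Spatial integrals are averaged over $x_1$ and taken over $\Sigma$, and $\|\cdot\|$ is the corresponding $\mathcal L^2$-norm. The space $\mathcal V$ consists of the divergence-free $H^1$ fields vanishing on the walls, with norm $\|\nabla\cdot\|$ and dual norm $\|\cdot\|_{-1}$. The first Dirichlet eigenvalue of $\Sigma$ is $\lambda$. If $\hat u_n$ are the Fourier coefficients of $u$ in $x_1$, we set
$$D_n=(2\pi n/L)^2\|\hat u_n\|^2+\|\nabla\hat u_n\|^2,\qquad\text{so that}\qquad \sum_{n\ne0}D_n=\|\nabla\tilde u\|^2 .$$

## II. PRELIMINARIES

### A. Flow Model

The cross-section is either a smooth bounded planar domain (a *duct*) or $(-1,1)\times\mathbb R/L_z\mathbb Z$ (a *channel*). The flow is driven by a constant pressure gradient $G\ge0$ and a smooth streamwise wall velocity $g$ on $\partial\Sigma$. With $\nu=1/Re$, the laminar flow is $Ue_1$, where
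$$-\nu\Delta U=G\ \text{ in }\Sigma,\qquad U=g\ \text{ on }\partial\Sigma .$$
We assume that $U$ is not constant. A perturbation $u=(u_1,v)$, with $v=(u_2,u_3)$, satisfies
$$\partial_tu=\nu\Delta u-u\cdot\nabla u-U\partial_1u-(v\cdot\nabla U)e_1-\nabla p+Fu+d,\qquad\nabla\cdot u=0. \tag{1}$$
It vanishes on the walls, and both $u$ and $p$ are periodic. The input $d\in\mathcal L^2_{loc}([0,\infty);\mathcal V')$ is an arbitrary 3D force. The Coriolis matrix $F$ is skew-symmetric, and $F=0$ until Section V.

A *solution* is a Leray–Hopf weak solution. That is, $u\in\mathcal L^\infty_{loc}\mathcal L^2\cap\mathcal L^2_{loc}\mathcal V$ is weakly continuous, solves (1) weakly, and satisfies
$$\tfrac12\tfrac{d}{dt}\|u\|^2+\nu\|\nabla u\|^2\le-\int u_1\,v\cdot\nabla U+\langle d,u\rangle . \tag{2}$$
All differential inequalities are meant in integrated form on $[s,t]$, for $s=0$ and almost every $s>0$, and all $t\ge s$. Grönwall's lemma holds in this form. Such solutions exist globally for all finite-energy data [17]. We assume neither regularity nor uniqueness.

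### B. Stability and Input-to-State Properties

**Definition 1.** The laminar flow is *globally stable* if, for $d=0$, it is Lyapunov stable in $\mathcal L^2$ and every solution tends to zero. It is *exponentially ISS* if there are $C,\psi>0$ such that every solution satisfies
$$\|u(t)\|\le Ce^{-\psi t}\|u(0)\|+C\operatorname*{ess\,sup}_{s\le t}\|d(s)\|_{-1}.$$

**Definition 2.** The *induced norm* $\gamma$ is the least constant such that every solution with $u(0)=0$ satisfies
$$\int_0^\infty\|\nabla u\|^2dt\le\gamma^2\int_0^\infty\|d\|_{-1}^2dt .$$

By the Poincaré inequality, $\gamma/\lambda$ bounds the induced $\mathcal L^2$-norm studied in [1].

Two dimensionless numbers govern the results. The first is $r=Re/Re_\parallel$, where $Re_\parallel$ is the energy stability limit for streamwise constant perturbations. Equivalently, $r$ is the best constant in
$$\Big|\int\xi\,v\cdot\nabla U\Big|\le2\nu r\,\|\nabla\xi\|\,\|\nabla v\| \tag{3}$$
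for $\xi\in H^1_0(\Sigma)$ and divergence-free $v\in H^1_0(\Sigma)^2$. It is attained, by compactness. For plane Couette flow with the most unstable span, $Re_\parallel\approx20.66$ [3].

The second is a Reynolds number based on the period:
$$\varepsilon=\frac{\Lambda L}{8\pi\nu},\qquad\Lambda=\max g-\min g+\frac{KG}{\nu}, \tag{4}$$
where $K=|\Sigma|/4\pi$ for a duct and $K=1+\log_+(L_z/2\pi)$ for a channel.

## III. LYAPUNOV AND STORAGE FUNCTIONALS FOR 3D PERTURBATIONS

Let $m=\bar u_1$ be the streak field, and let $J=\overline{\tilde u_1\tilde v}$ be the Reynolds stress acting on it. The rolls $\bar v$ are divergence-free in $\Sigma$.

**Lemma 1.** *For $u\in\mathcal V$, we have $\|J\|\le C_\Sigma\|\tilde u\|\|\nabla\tilde u\|$ and*
$$\int|\nabla\cdot J|\le\frac1{4\pi}\sum_{n\ne0}\frac L{|n|}D_n\le\frac L{4\pi}\|\nabla\tilde u\|^2 . \tag{5}$$
*Moreover, $-\int J\cdot\nabla\xi=\int\xi\,\nabla\cdot J$ for every bounded $\xi\in H^1(\Sigma)$.*

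*Proof.* The function $\rho=(\overline{|\tilde u|^2})^{1/2}$ belongs to $H^1_0(\Sigma)$ and satisfies
$$|J|\le\rho^2,\qquad\|\rho\|=\|\tilde u\|,\qquad\|\nabla\rho\|\le\|\nabla\tilde u\| . \tag{6}$$
The first claim is the two dimensional Ladyzhenskaya inequality for $\rho$.

Write $\nabla_\perp=(\partial_2,\partial_3)$. Incompressibility gives $\overline{\tilde u_1\nabla_\perp\cdot\tilde v}=-\overline{\tilde u_1\partial_1\tilde u_1}=0$, so $\nabla\cdot J=\overline{\tilde v\cdot\nabla_\perp\tilde u_1}$. With $\alpha_n=2\pi|n|/L$, Parseval's identity gives
$$\int|\nabla\cdot J|\le\sum_{n\ne0}\|\hat v_n\|\|\nabla\hat u_{1,n}\|\le\sum_{n\ne0}\frac{\alpha_n^2\|\hat v_n\|^2+\|\nabla\hat u_{1,n}\|^2}{2\alpha_n},$$
which implies (5). The last claim holds for smooth $u$. It extends by density, because $J\in\mathcal L^2$ and $\nabla\cdot J\in\mathcal L^1$ depend continuously on $u\in\mathcal V$. ∎

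Testing (1) with fields $\xi(x_2,x_3)e_1$ gives
$$\partial_tm+\bar v\cdot\nabla(U+m)=\nu\Delta m-\nabla\cdot J+\bar d_1 . \tag{7}$$
On bounded time intervals, $J$ is square integrable by Lemma 1, and $m,\bar v$ are in $\mathcal L^4$ of space and time. Hence $\partial_tm\in\mathcal L^2_{loc}H^{-1}(\Sigma)$. Thus (7) obeys the energy *equality* and the usual chain rule, even though $u$ is only a 3D weak solution.

Define $\vartheta$ by
$$\partial_t\vartheta+\bar v\cdot\nabla(U+\vartheta)=\nu\Delta\vartheta,\qquad\vartheta|_{\partial\Sigma}=0,\qquad\vartheta(0)=0 . \tag{8}$$
Since $\bar v\in\mathcal L^4$, this linear problem has a unique solution in the same class as $m$. We call $\Theta=U+\vartheta$ the *stirred profile*. By Lemma 2 in the Appendix, $\Theta$ takes values in a fixed interval of length $\Lambda$, however strong the rolls are.

**Proposition 1.** *For every solution, $W=u-\vartheta e_1$ and $\vartheta$ satisfy*
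$$\tfrac12\tfrac d{dt}\|W\|^2+\nu\|\nabla W\|^2\le\frac\Lambda{8\pi}\sum_{n\ne0}\frac L{|n|}D_n+\langle d,W\rangle, \tag{9}$$
$$\tfrac12\tfrac d{dt}\|\vartheta\|^2+\nu\|\nabla\vartheta\|^2\le2\nu r\|\nabla\vartheta\|\|\nabla\bar v\| . \tag{10}$$
*The first term on the right of (9) is at most $\varepsilon\nu\|\nabla\tilde u\|^2$.*

*Proof.* Set $w=m-\vartheta$. The energy equalities for (7), and for the difference of (7) and (8), are
$$\tfrac12\tfrac d{dt}\|m\|^2+\nu\|\nabla m\|^2=-\int m\,\bar v\cdot\nabla U+\int J\cdot\nabla m+\langle\bar d_1,m\rangle, \tag{11}$$
$$\tfrac12\tfrac d{dt}\|w\|^2+\nu\|\nabla w\|^2=\int J\cdot\nabla w+\langle\bar d_1,w\rangle . \tag{12}$$
By orthogonality, $\|W\|^2=\|u\|^2-\|m\|^2+\|w\|^2$, and likewise for gradients. In (2) we have $\overline{u_1v}=m\bar v+J$. Subtracting (11) from (2) and adding (12) therefore gives
$$\tfrac12\tfrac d{dt}\|W\|^2+\nu\|\nabla W\|^2\le-\int J\cdot\nabla\Theta+\langle d,W\rangle .$$
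Let $c$ be the midpoint of the interval containing the values of $\Theta$. By Lemma 1,
$$-\int J\cdot\nabla\Theta=\int(\Theta-c)\,\nabla\cdot J\le\frac\Lambda2\int|\nabla\cdot J|,$$
and (9) follows from (5). Inequality (10) follows by testing (8) with $\vartheta$ and using (3). ∎

**Remark 1.** Our storage functional is
$$S=\|W\|^2+k\|\vartheta\|^2 . \tag{13}$$
If $u$ is streamwise constant and $m=\vartheta$, this is the weighted energy of [1], [11]. In 3D, only the part of the streak created by the rolls receives the small weight $k$. That part is bounded. The remainder keeps weight one, so its exchange of energy with $\tilde u$ cancels.

## IV. THE MINIMAL FLOW UNIT

### A. Global Stability and ISS

**Theorem 1.** *Suppose that $\varepsilon<1$, and let $\delta=1-\varepsilon$. Then every solution of (1) satisfies*
$$\|u(t)\|^2\le\Big(1+\frac{4r^2}\delta\Big)\Big(e^{-\delta\nu\lambda t/2}\|u(0)\|^2+\frac4{\delta^2\nu^2\lambda}\operatorname*{ess\,sup}_{s\le t}\|d(s)\|_{-1}^2\Big). \tag{14}$$
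*In particular, the laminar flow is globally stable and exponentially ISS.*

*Proof.* Take $k=\delta/4r^2$ in (13). Both $\|\nabla\tilde u\|$ and $\|\nabla\bar v\|$ are at most $\|\nabla W\|$. Proposition 1 gives
$$\tfrac d{dt}S+2\nu\delta\|\nabla W\|^2+2\nu k\|\nabla\vartheta\|^2\le4\nu rk\|\nabla\vartheta\|\|\nabla W\|+2\|d\|_{-1}\|\nabla W\| .$$
The first term on the right is at most $\nu k\|\nabla\vartheta\|^2+\nu\delta\|\nabla W\|^2$. The second is at most $\frac{\nu\delta}2\|\nabla W\|^2+\frac2{\nu\delta}\|d\|_{-1}^2$. By the Poincaré inequality,
$$\tfrac d{dt}S+\tfrac12\delta\nu\lambda S\le\frac2{\nu\delta}\|d\|_{-1}^2 .$$
Now apply Grönwall's lemma, with $S(0)=\|u(0)\|^2$ and $\|u\|^2\le(1+1/k)S$. ∎

For a duct with fixed walls, the friction velocity is given by $u_\tau^2=G|\Sigma|/|\partial\Sigma|$. The wall area of one period, measured in wall units, is
$$A^+=\frac{|\partial\Sigma|\,L\,u_\tau^2}{\nu^2}=\frac{G|\Sigma|L}{\nu^2}=32\pi^2\varepsilon .$$
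Evaluating (4) in the standard cases gives the following.

**Corollary 1.** *At every Reynolds number, each flow below is globally stable and exponentially ISS in 3D under the stated condition.*

| Flow | Condition |
|---|---|
| Wall-driven, any cross-section | $(\max g-\min g)L/\nu<8\pi$ |
| Pressure-driven, any duct | $A^+<32\pi^2$ |
| Plane Couette, $U=x_2$, any span | $L\,Re<4\pi$ |
| Unit pipe, $U=1-x_2^2-x_3^2$ | $L\,Re<8\pi$ |
| Plane Poiseuille, $U=1-x_2^2$ | $L\,Re\,\big(1+\log_+\frac{L_z}{2\pi}\big)<4\pi$ |

**Remark 2.** Some condition of this kind is necessary. By [5, Theorems 1 and 2], no fixed period keeps Couette or pipe flow globally stable as $Re\to\infty$. Hence the best universal constants in the first two rows are finite. We do not prove that the rate $Re^{-1}$ is optimal for a fixed geometry. Empirically, turbulence survives at lengths of a few hundred wall units. With the logarithmic friction law, this means $L\sim Re^{-1}\log Re$ for Couette flow, which differs from our rate by a logarithm.

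**Remark 3.** Streamwise constant perturbations fit in every box, so for them ISS holds at every $Re$. The finite value $Re_{ISS}=316$ in [1] was obtained with a fixed decay rate. Its closeness to $32\pi^2$ is a coincidence.

### B. The Exact Induced Norm

The certificates in [1], [2] bound nonlinear induced norms from above. For the norm in Definition 2, we can find the value.

**Theorem 2.** *Let $\sigma=r+\sqrt{1+r^2}$. If $\varepsilon<1$, then $\sigma Re\le\gamma\le\sigma Re/(1-\varepsilon)$. If $2\varepsilon\le1-\sigma^{-2}$, then*
$$\gamma=Re\left(\frac{Re}{Re_\parallel}+\sqrt{1+\frac{Re^2}{Re_\parallel^2}}\right). \tag{15}$$
*The last condition holds, for example, if $Re\ge Re_\parallel$ and $\varepsilon\le2/5$.*

*Proof.* For the upper bounds, all norms include integration over $[0,T]$. Let $u(0)=0$, and put
$$X^2=\|\nabla w\|^2+\|\nabla\bar v\|^2,\qquad Y=\|\nabla\tilde u\|,\qquad Z=\|d\|_{-1}/\nu .$$
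By (10), $\|\nabla\vartheta\|\le2r\|\nabla\bar v\|$. The matrix $\left[\begin{smallmatrix}1&2r\\0&1\end{smallmatrix}\right]$ has norm $\sigma$. Since $m=w+\vartheta$,
$$\|\nabla u\|^2\le(\|\nabla w\|+2r\|\nabla\bar v\|)^2+\|\nabla\bar v\|^2+Y^2\le\sigma^2X^2+Y^2 .$$
By (9),
$$X^2+(1-\varepsilon)Y^2\le Z\sqrt{X^2+Y^2}. \tag{16}$$
Together these give $\gamma\le\sigma Re/(1-\varepsilon)$.

The right side of (16) is at most $\frac12(Z^2+X^2+Y^2)$, so $X^2+(1-2\varepsilon)Y^2\le Z^2$. If $1-2\varepsilon\ge\sigma^{-2}$, it follows that $\|\nabla u\|\le\sigma Z$. Hence $\gamma\le\sigma Re$.

For the lower bound, let $v_*$ be extremal in (3), with $\|\nabla v_*\|=1$. The solution $\vartheta_*\in H^1_0(\Sigma)$ of $\nu\Delta\vartheta_*=v_*\cdot\nabla U$ has $\|\nabla\vartheta_*\|=2r$. Choose $a^2+b^2=1$ with $(a+2rb)^2+b^2=\sigma^2$, and set
$$W_*=\Big(\frac a{2r}\vartheta_*,\,bv_*\Big),\qquad u_*=W_*+b\vartheta_*e_1 .$$
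Then $\|\nabla u_*\|=\sigma$. The field $u_*$ solves the steady linearized equation with force $-\nu\Delta W_*$, whose dual norm is $\nu$.

Take $u=\eta\chi(t/T)u_*$ with $0\ne\chi\in C_c^\infty(0,\infty)$, and define $d$ by (1). As $\eta\to0$ and $T\to\infty$, the nonlinear term and the time derivative become negligible in $d$. The ratio of output norm to input norm tends to $\sigma/\nu$. ∎

**Remark 4.** When (15) holds, no input of any amplitude or 3D structure is amplified more than the best infinitesimal streamwise constant inputs. The order $Re^2$ is known for the linearized equations [18].

### C. Long Boxes and Wall Units

Without any restriction on $L$, the same length bounds the scale of the dissipating motion.

**Corollary 2.** *Let $d=0$. Every solution that does not tend to zero satisfies*
$$\liminf_{T\to\infty}\frac{\int_0^T\sum_{n\ne0}(L/|n|)D_n\,dt}{\int_0^T\sum_{n\ne0}D_n\,dt}\ \ge\ \frac{8\pi\nu}\Lambda .$$

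*Proof.* Suppose the denominator stays bounded. Then (9) and (10) give $\int_0^\infty\|\nabla u\|^2dt<\infty$, and (2) implies $u\to0$. So the denominator diverges. Integrate (9), use $\|\nabla W\|\ge\|\nabla\tilde u\|$, and divide by it. ∎

The area law in Corollary 1 does not cover channels, whose height may be arbitrarily large compared with their span. We now prove such a law for their steady states and travelling waves.

Let $g$ be constant on each wall, and let $u(x_1-ct,x_2,x_3)$ be a smooth unforced solution. Its mean streamwise velocity $\theta=U+m$ is independent of time. Define its wall forces, friction velocity and periods in wall units by
$$f_\pm=-\nu\int_{x_2=\pm1}\partial_n\theta\,dx_3,\qquad u_\tau^2=\frac{|f_+|+|f_-|}{2L_z},\qquad L^+=\frac{Lu_\tau}\nu,\qquad L_z^+=\frac{L_zu_\tau}\nu .$$

**Theorem 3.** *There is an absolute constant $c_0>0$ such that every non-laminar steady state or streamwise travelling wave of plane Couette–Poiseuille flow satisfies*
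$$L^+\max(L^+,L_z^+)\ge c_0 .$$

*Proof.* If $L>L_z$, replace $L_z$ by an integer multiple in $[L,2L]$. This does not change $u_\tau$. We may thus assume $L\le L_z$. Below, $C$ denotes absolute constants.

*Step 1: a stirred profile with the same wall forces.* Let $\mathcal X$ be the space of $\xi\in H^1(\Sigma)$ that take constant values $\xi_\pm$ on the two walls. The Lax–Milgram theorem on $\mathcal X/\mathbb R$ gives $w\in\mathcal X$ with
$$\nu\int\nabla w\cdot\nabla\xi+\int\xi\,\bar v\cdot\nabla w=\int J\cdot\nabla\xi\qquad(\xi\in\mathcal X).$$
In this proof, put $\Theta=\theta-w$. Subtract (11) from (2) and add the identity with $\xi=w$. This gives
$$\nu\big(\|\nabla\bar v\|^2+\|\nabla\tilde u\|^2+\|\nabla w\|^2\big)\le-\int J\cdot\nabla\Theta\le\int\rho^2|\nabla\Theta| . \tag{17}$$
By (7), every $\xi\in\mathcal X$ satisfies
$$\nu\int\nabla\Theta\cdot\nabla\xi+\int\xi\,\bar v\cdot\nabla\Theta=G\int\xi-f_+\xi_+-f_-\xi_- .$$
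The choice $\xi=1$ shows that $G|\Sigma|=f_++f_-$. Next let $\xi$ be $\Theta-\mu$ truncated to $[-h,h]$. The transport term vanishes, so for all $\mu\in\mathbb R$ and $h>0$,
$$\int_{\{|\Theta-\mu|<h\}}|\nabla\Theta|^2\le\Phi h,\qquad\Phi=4L_zu_\tau^2/\nu . \tag{18}$$

*Step 2: a local gradient bound.* We use the truncation argument for elliptic equations with measure data [19]. Let $\ell=\min(L,2)$, and divide $\Sigma$ into rectangles $B$ with sides between $\ell$ and $2\ell$. We claim that
$$\|\nabla\Theta\|_{\mathcal L^{4/3}(B)}\le C\Phi\ell^{1/2}. \tag{19}$$
This is clear if $\Phi=0$. Otherwise, let $\mu$ be a median of $\Theta$ on $B$. The Sobolev–Poincaré inequality and (18) give $\|\xi\|_{\mathcal L^8(B)}\le C\ell^{1/4}(\Phi h)^{1/2}$. Hence
$$|B\cap\{|\Theta-\mu|\ge h\}|\le C\ell^2(\Phi/h)^4 .$$
Let $B_0=B\cap\{|\Theta-\mu|<\Phi\}$, and let $B_j=B\cap\{2^{j-1}\Phi\le|\Theta-\mu|<2^j\Phi\}$ for $j\ge1$. By Hölder's inequality,
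$$\int_{B_j}|\nabla\Theta|^{4/3}\le(2^j\Phi^2)^{2/3}(C\ell^22^{-4j})^{1/3}.$$
Summing over $j$ proves (19).

*Step 3: conclusion.* The Sobolev inequality on $B$ gives
$$\|\rho^2\|_{\mathcal L^4(B)}\le C\ell^{1/2}\int_B\big(|\nabla\rho|^2+\ell^{-2}\rho^2\big).$$
Multiply by (19) and sum over the rectangles. By (6) and $\|\tilde u\|\le(\ell/\pi)\|\nabla\tilde u\|$, the right side of (17) is at most $C\Phi\ell\|\nabla\tilde u\|^2$.

If $C\Phi\ell<\nu$, then $\tilde u=0$ and $\bar v=0$, and (7) gives $m=0$. A non-laminar wave therefore has $1\le C\Phi\ell/\nu\le4C\,L^+L_z^+$. ∎

## V. EXAMPLE: ROTATING COUETTE FLOW

We return to the example of [1], now with 3D perturbations. In the channel, write $y=x_2$ and take
$$U=y,\qquad Fu=Ro\,(u_2,-u_1,0),\qquad d=0,$$
with any $Ro\in\mathbb R$. Define
$$Re_C=\frac{Re_\parallel}{2\sqrt{Ro(1-Ro)}}\quad\text{if }0<Ro<1,\qquad Re_C=\infty\quad\text{otherwise}.$$
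This is the classical limit for streamwise constant perturbations. The ordinary energy method reaches it only at $Ro=1/2$ [3], [20].

**Theorem 4.** *Let $b=4Ro-1$ if $1/2<Ro<1$, and $b=1$ otherwise. Suppose that $b\,L\,Re<4\pi$. Then, for every span, rotating Couette flow is globally stable in 3D if $Re<Re_C$, and linearly unstable if $Re>Re_C$.*

*Proof.* The case $Ro=0$ is in Corollary 1, so let $Ro\ne0$.

*Step 1: the functional.* Put $a=1-Ro$. The mean absolute momentum $M=m+ay$ satisfies
$$\partial_tM+\bar v\cdot\nabla M=\nu\Delta M-\nabla\cdot J . \tag{20}$$
Subtracting the energy equality for $m$ from (2) gives
$$\tfrac12\tfrac d{dt}\big(\|u\|^2-\|m\|^2\big)+\nu\big(\|\nabla\bar v\|^2+\|\nabla\tilde u\|^2\big)\le-Ro\int m\bar u_2+\langle\nabla\cdot J,y+m\rangle . \tag{21}$$

Here a truncation takes the place of the stirred profile. Let $M^\flat$ be $M$ truncated to $[-|a|,|a|]$, and set
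$$w=M-M^\flat,\qquad z=M^\flat-ay .$$
Then $w,z\in H^1_0(\Sigma)$, $m=w+z$ and $|w|\le|m|$. Since $\nabla w\cdot\nabla M^\flat=0$ and $\int\partial_yw=0$,
$$\|\nabla m\|^2=\|\nabla w\|^2+\|\nabla z\|^2 .$$
For $\kappa>0$ and $\beta\ge0$, define
$$V=\tfrac12\|u\|^2+\tfrac{\kappa-1}2\big(\|m\|^2-\|w\|^2\big)+\beta\int(|w|+yw).$$
This functional satisfies
$$\tfrac12\min(1,\kappa)\|u\|^2\le V\le C(\|u\|^2+\|u\|). \tag{22}$$

*Step 2: its derivative.* Testing (20) with $w$ and with $m$ gives
$$\tfrac12\tfrac d{dt}\|w\|^2+\nu\|\nabla w\|^2=-\langle\nabla\cdot J,w\rangle, \tag{23}$$
$$\tfrac12\tfrac d{dt}\big(\|m\|^2-\|w\|^2\big)+\nu\|\nabla z\|^2=-a\int m\bar u_2-\langle\nabla\cdot J,z\rangle . \tag{24}$$

For the last term of $V$, note that $|w|+yw=(1+y)w_++(1-y)w_-$. Approximate $(s-|a|)_+$ by smooth convex functions $f(s)$ that vanish for $s\le|a|$ and satisfy $0\le f'\le1$. Test (20) with $\pm(1\pm y)f'(\pm M)$. The diffusion terms containing $f''$ are nonpositive. The remaining diffusion terms are multiples of $\int\partial_y[f(\pm M)]$, which vanishes because $f(\pm M)=0$ on both walls. Since $\nabla\cdot J$ is integrable, we may pass to the limit:
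$$\tfrac d{dt}\int(|w|+yw)\le\int w\bar u_2-\int_{\{w\ne0\}}(\operatorname{sgn}w+y)\,\nabla\cdot J . \tag{25}$$

Add (21), (23), $\kappa$ times (24), and $\beta$ times (25). The result is
$$\tfrac d{dt}V+\nu\mathcal D\le\int\big[\beta w-(Ro+\kappa a)m\big]\bar u_2+\int H\,\nabla\cdot J, \tag{26}$$
where
$$\mathcal D=\|\nabla\bar v\|^2+\|\nabla\tilde u\|^2+\|\nabla w\|^2+\kappa\|\nabla z\|^2,$$
$$H=y+(1-\kappa)z-\beta(\operatorname{sgn}w+y)\mathbf 1_{\{w\ne0\}} .$$

*Step 3: the weights.* If $a\ne0$, take $\kappa=|Ro/a|$ and put $\tau=M^\flat/a\in[-1,1]$, so that $z=a(\tau-y)$. There are four cases.

I) *$Ro<0$ or $Ro>1$.* Take $\beta=0$. Then $\kappa a=-Ro$, the first integral in (26) vanishes, and $H=\tau$.

II) *$Ro=1$.* Here $w=m$ and $z=0$. Take $\kappa=\beta=1$. The first integral vanishes, and $H$ equals $y$ or $-\operatorname{sgn}w$.

III) *$0<Ro\le1/2$.* Take $\beta=0$. Then $\kappa\le1$. The first integral is $-2Ro\int\zeta\bar u_2$ with $\zeta=m$, and $H=2Ro\,y+(1-2Ro)\tau$.

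IV) *$1/2<Ro<1$.* Take $\beta=2Ro$. The first integral is $-2Ro\int\zeta\bar u_2$ with $\zeta=z$. Where $w=0$, $H$ is as in III. Elsewhere $\tau=\operatorname{sgn}w$, so $H=(1-4Ro)\tau$.

In every case $|H|\le b$. By (5), the last integral in (26) is at most $\nu\frac{bL\,Re}{4\pi}\|\nabla\tilde u\|^2$.

In cases III and IV we have $\kappa\|\nabla\zeta\|^2\le\|\nabla w\|^2+\kappa\|\nabla z\|^2$. Since $2r\,Ro\,\kappa^{-1/2}=Re/Re_C$, inequality (3) gives
$$2Ro\Big|\int\zeta\bar u_2\Big|\le\nu\frac{Re}{Re_C}\big(\kappa\|\nabla\zeta\|^2+\|\nabla\bar v\|^2\big).$$

*Step 4: conclusion.* If $Re<Re_C$, we have shown that $\frac d{dt}V\le-c\|\nabla u\|^2$ for some $c>0$. With (22), this gives Lyapunov stability and $\int_0^\infty\|u\|^2dt<\infty$. Hence $V\to0$ along a sequence of admissible starting times, and so $u(t)\to0$.

Finally, let $0<Ro<1$. The linearized operator on streamwise constant fields has compact resolvent and is self-adjoint for the norm $(\kappa\|m\|^2+\|\bar v\|^2)^{1/2}$. Its quadratic form is
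$$-\nu\big(\kappa\|\nabla m\|^2+\|\nabla\bar v\|^2\big)-2Ro\int m\bar u_2 .$$
If $Re>Re_C$, this is positive at a suitably scaled extremal pair of (3). The operator then has a positive eigenvalue. ∎

## VI. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

Global stability and input-to-state bounds for streamwise constant flows persist for the full Navier–Stokes equations up to an explicit streamwise period. For wall-driven flows, this period depends only on the viscosity and the wall speeds. For pressure-driven ducts, it corresponds to a universal wall area in wall units. In short boxes, the nonlinear induced norm and the critical Reynolds number of rotating Couette flow can be found exactly.

### B. Future Work

Our constants are about two orders of magnitude below the sizes seen in simulations, and the best ones are unknown. We have prescribed the pressure gradient. This covers travelling waves at fixed flux, but not general unsteady solutions at fixed flux. It also remains open whether Theorem 3 holds for all unsteady solutions.

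## APPENDIX

### A. Range of the Stirred Profile

**Lemma 2.** *The stirred profile satisfies $\min g\le\Theta\le\max g+KG/\nu$.*

The proof adapts the symmetrization method of Talenti [21] and Bandle [22]. For steady incompressible drifts in a bounded domain, the corresponding comparison is in [23].

*Proof.* A set of area $a$ with closure in $\Sigma$ has perimeter at least $I(a)$, where
$$I(a)=\sqrt{4\pi a}\quad\text{(duct)},\qquad I(a)=\max\big\{a,\min(\sqrt{4\pi a},2L_z)\big\}\quad\text{(channel)}.$$
For the channel, the minimum comes from the isoperimetric inequality on a cylinder [24]. The bound $a$ holds because the perimeter is at least twice the length of the projection onto the $x_3$-axis.

The integral $\int_0^{|\Sigma|}aI(a)^{-2}da$ equals $|\Sigma|/4\pi$ for a duct. For a channel, it equals $\frac12+L_z^2/8\pi^2$ if $L_z\le2\pi$, and $1+\log(L_z/2\pi)$ otherwise. It is therefore always at most $K$.

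*Smooth drifts.* Suppose first that $\bar v$ is smooth and compactly supported in $(0,T)\times\Sigma$. Then $\Theta$ is smooth and
$$\partial_t\Theta+\bar v\cdot\nabla\Theta=\nu\Delta\Theta+G,\qquad\Theta(0)=U .$$
The lower bound follows from the maximum principle. For the upper bound, subtract a constant so that $\max g=0$.

Fix $G'>G$ and $a_0>|\Sigma|$. Define $A_*(k)$ by
$$k=\frac{G'}\nu\int_{A_*(k)}^{a_0}\frac{a\,da}{I(a)^2}\qquad(0\le k\le k_*),$$
where $k_*$ is the value at which $A_*=0$. Set $A_*=0$ for $k>k_*$, and put
$$\phi_*(k)=\int_k^\infty A_*(s)\,ds,\qquad\phi(t,k)=\int(\Theta-k)_+ .$$
The function $\phi_*$ is $C^1$, and $\phi_*''=\nu I(A_*)^2/(G'A_*)$ on $(0,k_*)$. We claim that $\phi\le\phi_*$ on $[0,T]\times[0,\infty)$.

If not, $\phi-\phi_*$ has a positive maximum at some $(t_0,k_0)$. Its right derivative in $k$ at $k=0$ is at least $a_0-|\Sigma|>0$, so $k_0>0$. The convex function $\phi(t_0,\cdot)$ is touched from above at $k_0$ by a $C^1$ function, so it is differentiable there. At time $t_0$ we therefore have
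$$|\{\Theta=k_0\}|=0,\qquad A:=|\{\Theta>k_0\}|=A_*(k_0).$$
Also $A>0$, because $\phi(t_0,k_0)>0$. Hence $k_0<k_*$.

Let $q(k)=-\int_{\{\Theta>k\}}\Delta\Theta$ at time $t_0$. Both $q(k)$ and $|\{\Theta>k\}|$ are continuous at $k_0$. We have
$$\nu q(k_0)\le GA . \tag{27}$$
For $t_0>0$, this follows from $\partial_t\phi\ge0$ and $\int\bar v\cdot\nabla(\Theta-k_0)_+=0$. For $t_0=0$, it follows from $-\nu\Delta U=G$.

For $0<h<k_0$, let $\eta_h(k)=h^{-2}(h-|k-k_0|)_+$. By the Cauchy–Schwarz inequality,
$$\Big(\int\eta_h(\Theta)|\nabla\Theta|\Big)^2\le\int\eta_h(\Theta)|\nabla\Theta|^2\ \int\eta_h(\Theta).$$
Let $h\to0$. By the coarea formula, the lower limit of the left side is at least $I(A)^2$. The first factor on the right equals $\int\eta_h(k)q(k)\,dk$, which tends to $q(k_0)$. The second is the centered second difference quotient of $\phi(t_0,\cdot)$ at $k_0$, so its upper limit is at most $\phi_*''(k_0)$. Thus
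$$I(A)^2\le q(k_0)\,\frac{\nu I(A)^2}{G'A},$$
which contradicts (27).

It follows that $\phi(t,k_*)=0$, that is, $\Theta\le k_*$. Letting $G'\downarrow G$ and $a_0\downarrow|\Sigma|$ gives $\Theta\le KG/\nu$.

*General drifts.* Approximate $\bar v$ in $\mathcal L^2(0,T;H^1_0)$ by smooth, compactly supported, divergence-free fields $v^j$. Let $\Theta^j$ be the corresponding profiles. The difference $e^j=\Theta^j-\Theta$ has zero initial and boundary data and solves
$$\partial_te^j+\bar v\cdot\nabla e^j-\nu\Delta e^j=-\nabla\cdot\big((v^j-\bar v)\Theta^j\big).$$
The $\Theta^j$ are uniformly bounded, so the right side tends to zero in $\mathcal L^2(0,T;H^{-1})$. Hence $e^j\to0$ in $\mathcal L^\infty(0,T;\mathcal L^2)$, and the bounds pass to the limit. ∎

## REFERENCES

[1] M. Ahmadi, G. Valmorbida, A. Papachristodoulou, "A convex approach to hydrodynamic analysis," arXiv:1504.00183.

[2] M. Ahmadi, G. Valmorbida, D. Gayme, A. Papachristodoulou, "A framework for input-output analysis of wall-bounded shear flows," arXiv:1802.04974.

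[3] D. D. Joseph, *Stability of Fluid Motions I*, Springer, 1976.

[4] V. A. Romanov, "Stability of plane-parallel Couette flow," *Funct. Anal. Appl.* 7, 1973.

[5] "On the turbulence threshold for Couette and Poiseuille flows," arXiv:2612.46018.

[6] P. Goulart, S. Chernyshenko, "Global stability analysis of fluid flows using sum-of-squares," *Physica D* 241, 2012.

[7] F. Fuentes, D. Goluskin, S. Chernyshenko, "Global stability of fluid flows despite transient growth of energy," arXiv:1911.09079.

[8] D. Darrow, E. Carlson, D. Goluskin, "Quartic Lyapunov functions for global fluid stability," arXiv:2606.18232.

[9] Q. Chen, D. Wei, Z. Zhang, "Transition threshold for the 3D Couette flow in a finite channel," arXiv:2006.00721.

[10] "Transition threshold conjecture for the pipe Poiseuille flow," arXiv:2612.46348.

[11] D. D. Joseph, W. Hung, "Contributions to the nonlinear theory of stability of viscous flow in pipes and between rotating cylinders," *Arch. Ration. Mech. Anal.* 44, 1971.

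[12] K. M. Bobba, B. Bamieh, J. C. Doyle, "Highly optimized transitions to turbulence," *Proc. IEEE CDC*, 2002.

[13] J. Jiménez, P. Moin, "The minimal flow unit in near-wall turbulence," *J. Fluid Mech.* 225, 1991.

[14] J. M. Hamilton, J. Kim, F. Waleffe, "Regeneration mechanisms of near-wall turbulence structures," *J. Fluid Mech.* 287, 1995.

[15] G. Raugel, G. R. Sell, "Navier–Stokes equations on thin 3D domains I," *J. Amer. Math. Soc.* 6, 1993.

[16] C. R. Doering, P. Constantin, "Energy dissipation in shear driven turbulence," *Phys. Rev. Lett.* 69, 1992.

[17] R. Temam, *Navier–Stokes Equations: Theory and Numerical Analysis*, North-Holland, 1977.

[18] M. R. Jovanović, *Modeling, Analysis, and Control of Spatially Distributed Systems*, Ph.D. thesis, UC Santa Barbara, 2004.

[19] L. Boccardo, T. Gallouët, "Non-linear elliptic and parabolic equations involving measure data," *J. Funct. Anal.* 87, 1989.

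[20] W. L. Hung, D. D. Joseph, B. R. Munson, "Global stability of spiral flow. Part 2," *J. Fluid Mech.* 51, 1972.

[21] G. Talenti, "Elliptic equations and rearrangements," *Ann. Scuola Norm. Sup. Pisa* 3, 1976.

[22] C. Bandle, "On symmetrizations in parabolic equations," *J. Analyse Math.* 30, 1976.

[23] G. Iyer, A. Novikov, L. Ryzhik, A. Zlatoš, "Exit times of diffusions with incompressible drift," *SIAM J. Math. Anal.* 42, 2010.

[24] H. Howards, M. Hutchings, F. Morgan, "The isoperimetric problem on surfaces," *Amer. Math. Monthly* 106, 1999.
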